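# HOW OFTEN MUST THE BASIS BE UPDATED IN THE GENERALIZED REDUCED GRADIENT METHOD (GRGS)?

Claude

*Autonomous unpublished manuscript*

**Résumé.** — *On étudie la méthode GRGS avec recherche unidimensionnelle exacte et globale, la base étant conservée entre deux reconstructions tant qu'elle reste admissible. Pour tout M ≥ 2, une reconstruction toutes les M itérations peut laisser des points d'accumulation qui ne sont pas de Kuhn-Tucker. Un même programme polynomial met en défaut, pour un point de départ convenable, tout calendrier qui omet une infinité de reconstructions. Des reconstructions tirées au sort indépendamment, avec probabilité 1/M, excluent presque sûrement de tels points.*

## 1. INTRODUCTION

Smeers [7] proved that, on a nondegenerate program, every cluster point of the GRGS method is a Kuhn-Tucker point, provided an *updated basis* is constructed at each iteration. That construction is costly, and he asserts, in his résumé and in his section 6, that performing it every $M$ iterations is enough. His argument does cover the iterates at which an update takes place, as in the spacer step principle [10]. This paper determines what can be said of the other iterates.

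We solve the one-dimensional subproblems globally, as they are posed in [7], and keep the basis between updates as long as it is admissible. The results are as follows.

- There is one program, with five variables, one equality constraint and polynomial data, on which every updating schedule has a starting point with this behavior: the updated iterates approach a finite set of Kuhn-Tucker points, and *all the others* approach a finite set containing no Kuhn-Tucker point (theorem 1).
- For each $M\ge2$, there is a program of the same kind on which updating every $M$ iterations fails in this way from an open set of starting points (theorem 2).
- If iteration $k$ is updated with probability $p_k$, independently, the conclusion of Smeers's theorem holds almost surely on all nondegenerate programs if and only if $\liminf p_k>0$ (theorem 3).

A fixed schedule can therefore omit only finitely many updates, whereas a random one can omit any fixed proportion smaller than one. The counterexamples apply to every closed rule for constructing updated bases.

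Later convergence proofs for reduced gradient methods [2] [3] [4] [8] also place conditions on the bases. An example of Mokhtar-Kharroubi, as reported in [2], shows failure under linear constraints when basic variables are allowed to approach their bounds; jamming at bounds goes back to Wolfe [9]. In our examples the basic variables stay away from their bounds, and failure persists despite infinitely many updates. The use of long coordinate steps with vanishing gains comes from Powell [5]; see also Bolte and Pauwels [1]. I know of no earlier counterexample to periodic updating, nor of a characterization of the schedules that work.

## 2. THE GRGS METHOD WITH AN UPDATING SCHEDULE

Consider the program

$$\text{(1)}\qquad \operatorname{Max} f(X)\quad\text{s.t.}\quad g(X)=0,\quad A\le X\le B,$$

where $X\in R^N$, the bounds are finite, and $f$ and $g=(g_1,\dots,g_m)$ are continuously differentiable.

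A basis is a partitioning $X=(x,y)$ with $y\in R^m$. It is *admissible* at a feasible point if $y$ lies strictly between its bounds and $\partial g/\partial y$ is nonsingular. The program is *nondegenerate* if each feasible point has an admissible basis. For such a basis, let $\alpha,\beta$ be the bounds of $x$ and define

$$\text{(2)}\qquad v=\frac{\partial f}{\partial x}-u\frac{\partial g}{\partial x},\qquad 0=\frac{\partial f}{\partial y}-u\frac{\partial g}{\partial y},$$

$$\text{(3)}\qquad \Delta_j=\max\{v_j(\beta_j-x_j),\ v_j(\alpha_j-x_j)\}.$$

The point is a Kuhn-Tucker point if and only if all $\Delta_j$ vanish.

An *updating rule* is a closed mapping $X\to S_X$ which assigns to each feasible point a nonempty set of admissible bases. Since there are finitely many bases, closedness means that

$$\text{(4)}\qquad S_X\subset S_{\bar X}\quad\text{for all feasible }X\text{ near enough to }\bar X.$$

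Section 5 of [7] gives such a rule. A *schedule* is a set $U$ of nonnegative integers containing $0$. From a feasible $X^0$, iteration $k$ proceeds as follows.

(i) If $k\in U$, take a basis in $S_{X^k}$. Otherwise keep the previous basis if it is admissible, and take any admissible basis if it is not.

(ii) Compute (2) and (3). Stop if all $\Delta_j$ vanish.

(iii) Choose $s$ maximizing $\Delta_s$, and put $h=e_s\operatorname{sign}v_s$.

(iv) Take for $X^{k+1}$ a solution of

$$\text{(5)}\qquad \operatorname{Max}\{f(x,y)\mid (x,y)\text{ feasible},\ x=x^k+\theta h,\ \theta\ge0\}.$$

When $U$ contains all iterations, this is the method of [7, section 3]. The following lemma restates Smeers's convergence argument.

**Lemma 1 :** *Let $\bar X$ be a feasible point which is not a Kuhn-Tucker point. There are a neighborhood $V$ of $\bar X$ and $\gamma>0$ such that, if $k\in U$ and $X^k\in V$, the method does not stop and $f(X^{k+1})\ge f(X^k)+\gamma$.*

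*Proof :* By (4), only bases admissible at $\bar X$ are involved. For each of them, $v$ is continuous near $\bar X$ and $\max_j\Delta_j$ is positive at $\bar X$. Hence, near $\bar X$, both $|v_s|$ and the distance from $x_s$ to its bound in the direction $h$ exceed some $c>0$. The implicit function theorem gives a uniform $\theta_0>0$ such that the move is feasible for $0\le\theta\le\theta_0$, with $df/d\theta\ge c/2$. Take $\gamma=c\theta_0/2$. ∎

Since $f(X^k)$ is nondecreasing and bounded, all cluster points of $\{X^k\}_{k\in U}$ are Kuhn-Tucker points.

## 3. AN EXAMPLE WITH UNIMODAL SEARCHES

We begin with an explicit example for periods $M$ divisible by 4. Its iterates spiral around a square, as in [1], and its searches have no local maximum other than the global one.

Put $r_0=y_2-1$, $r_1=-y_1$, $r_2=-y_2$, $r_3=y_1-1$, with indices modulo 4, so that $r_{i+2}=-1-r_i$. Write $r_+=\max(r,0)$. The program is

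$$\operatorname{Max}\ z(1-2y_2)-\sum_{i=0}^3 (r_i)_+^2\,(2-r_{i+1})$$

$$\text{s.t.}\quad x_j^3+y_j^3=1,\quad |x_j|\le2,\quad |y_j|\le3\quad(j=1,2),\qquad 0\le z\le1.$$

It is nondegenerate: $y_j$ can be basic unless it is zero, and in that case $x_j=1$ can be basic.

Take $0<d_{-1}\le1/10$ and $d_{k+1}=d_k^2/(6+2d_k)$. Let $X^k$ be the feasible point with $z=0$, $r_k=d_k$ and $r_{k-1}=d_{k-1}$. For $k\equiv0,1,2,3$, the vector $y^k$ tends to $(1,1)$, $(0,1)$, $(0,0)$, $(1,0)$ respectively. We show that the method generates this sequence.

The basis $(y_1,y_2)$ is admissible at every $X^k$. At $y=(1,1)$ it is the only admissible basis. By (4), every update returns it if $d_{-1}$ is small enough.

With $z=0$ and $r_k=d_k$ fixed, the objective is the following function of $t=r_{k+1}$:

$$-d_k^2(2-t)-(3+d_k)\,t_+^2-(2-d_k)(-1-t)_+^2 .$$

It increases strictly up to $t=d_{k+1}$ and decreases strictly afterwards. At $X^k$ its derivative is at least $2d_{k-1}$. The derivative of $f$ with respect to the other component of $y$ is zero there, by the recursion defining $d_k$.

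So the only competitor in step (iii) is $z$, for which $v_z=1-2y_2$. For $k\equiv0,1$ this is negative, and $\Delta_z=0$. For $k\equiv2,3$ we have $\Delta_z\le1.2$, while the component to be moved is $y_j=-d_{k-1}$. Since $dy_j/dx_j=-x_j^2/y_j^2$ and $x_j>1$, we get $v_j\le-2/d_{k-1}$ and $\Delta_j\ge60$. Thus $z$ is never selected, and the next iterate is $X^{k+1}$.

At the two cluster points with $y_2=0$, we have $z=0$ and $\partial f/\partial z=1$. They are not Kuhn-Tucker points.

## 4. A FAMILY OF POLYNOMIAL PROGRAMS

To treat all schedules, we make the iterates jump among finitely many points, called sites, at which $f=0$. The small displacement of an iterate from its site will decide which site comes next.

The data are a number $b\in\{0,1\}$ and a finite set of *letters*. Each letter $a$ is declared *regular* or *singular*, and has:

- a nonempty set of successor letters;
- a height $\rho_a\in[0.9,1)$, different for different letters;
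- a coefficient $c_a\in[1/2,3/2]$;
- a quadratic form $q_a$ with $0.98(s^2+t^2)\le q_a(s,t)\le1.02(s^2+t^2)$.

The variables are $x\in[-1,1]^4$ and $y\in R$. Define $\xi_p$ for all integers $p$ by $(\xi_0,\dots,\xi_3)=x$ and $\xi_{p+4}=-\xi_p$.

A *site* is a list $w=(p;a_0,a_1,a_2,a_3)$, with $p$ taken modulo 8 and each $a_i$ a successor of $a_{i+1}$. It is regular or singular according to $a_0$. Its *local coordinates* and *residuals* are

$$t_i=\xi_{p-i}-\rho_{a_i}\quad(0\le i\le3),$$

$$E_0=t_0+bt_1-c_{a_0}t_2,\qquad E_1=t_1+bt_2-c_{a_1}t_3 .$$

We identify $w$ with the point $X^w=(x^w,y^w)$ at which $t=0$, taking $y^w=1$ if $w$ is regular and $y^w=0$ if it is singular. The points $x^w$ are distinct, because their signs determine $p$ and their absolute values determine the letters.

The constraint will be $g=y^2-G(x)=0$. Put $\kappa=500$. At a regular site we prescribe

$$\text{(6)}\qquad G\simeq1,\qquad f\simeq-q_{a_0}(t_1,t_2)-E_0^2+\kappa t_1E_1-25\kappa^2E_1^2,$$

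and at a singular site

$$\text{(7)}\qquad G\simeq \tfrac1{10}E_1-E_0,\qquad f\simeq-q_{a_0}(t_1,t_2)+E_1-20(y-t_1^2)^2 .$$

Here $\simeq$ means that the difference is analytic and its Taylor expansion has no term of degree less than four. We shall use the identity

$$\text{(8)}\qquad \kappa t_1E_1-25\kappa^2E_1^2=\tfrac1{100}t_1^2-25\left(\kappa E_1-\tfrac1{50}t_1\right)^2 .$$

We next describe the search curves. Fix $w$. For small $s=(s_0,s_1,s_2)$, let $\Lambda_w(s)$ be the set of feasible points with $(t_0,t_1,t_2)=s$, and put $e=s_0+bs_1-c_{a_0}s_2$.

On $\Lambda_w(0)$, the coordinates $\xi_p,\xi_{p-1},\xi_{p-2}$ are positive. The sites lying on it are therefore of two kinds: the *rear* sites $(p;a_0,a_1,a_2,a')$, which include $w$, and the *front* sites $(p+1;a,a_0,a_1,a_2)$.

At a rear site, the first three local coordinates equal $s$, and $E_0=e$. At a front site, the last three equal $s$, and $E_1=e$. Near each of these sites, (6), (7) and the implicit function theorem parametrize $\Lambda_w(s)$ by a variable $\zeta$, analytically in $(\zeta,s)$. One has $f\simeq\psi(\zeta,s)$ as in the following table, where the residuals are those of the site concerned.

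| Site | $\zeta$ | $\psi(\zeta,s)$ |
|---|---|---|
| rear, regular | $E_1$ | $-q_{a_0}(s_1,s_2)-e^2+\kappa s_1\zeta-25\kappa^2\zeta^2$ |
| rear, singular | $y$ | $-q_{a_0}(s_1,s_2)+10e+10\zeta^2-20(\zeta-s_1^2)^2$ |
| front, regular | $E_0$ | $-q_a(s_0,s_1)+\kappa s_0e-25\kappa^2e^2-\zeta^2$ |
| front, singular | $y$ | $-q_a(s_0,s_1)+e-20(\zeta-s_0^2)^2$ |

Indeed, in the regular cases the constraint gives $y=\sqrt G$. In the rear singular case it gives $E_1\simeq10(e+y^2)$, and in the front singular case

$$\text{(9)}\qquad E_0\simeq \tfrac1{10}e-y^2 .$$

In all four cases, $\psi$ is quadratic in $\zeta$ with a constant negative leading coefficient.

**Lemma 2 :** *There are polynomials $f,G$ satisfying (6) and (7), and finite bounds on $y$, such that:*

*(a) the program is nondegenerate;*

*(b) on each $\Lambda_w(0)$, $f$ is negative except at the sites;*

*(c) the regular sites are strict local maxima and Kuhn-Tucker points, and $y$ is their only admissible basis;*

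*(d) the singular sites are not Kuhn-Tucker points.*

*Proof :* By Hermite interpolation at finitely many distinct points, some polynomials $G_0,f_0$ satisfy (6) and (7).

(a) Put $Z(x)=\prod_w\|x-x^w\|^4$ and $G=G_0+CZ$. For large $C$, $G$ is positive on the boundary of $[-1,1]^4$. By Sard's theorem we may also take $-C$ to be a regular value of $G_0/Z$ away from the points $x^w$. Then $\nabla G\ne0$ wherever $G=0$; at the singular sites this follows from (7).

Choose the bounds of $y$ so wide that they are never active. If $y\neq0$, then $y$ is an admissible basis. If $y=0$, then $x$ is interior to the cube and some $x_j$ is an admissible basis.

(b) By the table with $s=0$, $f_0$ is negative on a punctured neighborhood of each site in $\Lambda_w(0)$. After removing open neighborhoods of the sites, the rest of $\Lambda_w(0)$ is compact. Hence $f=f_0-C'\prod_w\|X-X^w\|^4$ has the required property for large $C'$.

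(c) At a regular site, $\nabla f=0$ and $\partial g/\partial x=0$. The quadratic form in (6) is negative definite, by (8) and because $(t_1,t_2,E_0,E_1)$ is a system of coordinates.

(d) At a singular site no bound is active. The gradient $\nabla f=\nabla E_1$ is nonzero and has zero $t_0$ component, whereas $\partial g/\partial t_0=1$. So $\nabla f$ is not a multiple of $\nabla g$. ∎

## 5. NONCONVERGENCE PROOF

Fix a program given by lemma 2, an updating rule $S$, and a small $\delta>0$. For the basis $y$, let $v_0,\dots,v_3$ denote the components of the reduced gradient in local coordinates. A feasible point is *good for $w$* if

$$\text{(10)}\qquad y>0,\qquad 0<t_3\le\delta,\qquad 0.5\le t_i/t_{i+1}\le0.96\quad(i=0,1,2),$$

$$\text{(11)}\qquad |E_0|\le t_0^{5/2},\qquad |E_1|\le t_1^{5/2},\qquad v_0=0\ \text{ if $w$ is singular}.$$

At a good point, all $t_i$ lie between $t_0$ and $8t_0$. Moreover $\|X-X^w\|=O(t_0)$; in the singular case this follows from $y^2=G=O(t_0^{5/2})$. Constants in $O(\cdot)$ depend only on the program.

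**Lemma 3 :** *For $\delta$ small enough, the following holds whenever $X$ is good for $w$.*

*(a) The basis $y$ is admissible at $X$. If $w$ is regular, it is the only element of $S_X$.*

*(b) With this basis, the method does not stop, and it selects without a tie the direction in which $t_3$ decreases.*

*(c) Suppose a successor $a$ of $a_0$ satisfies*

$$\text{(12)}\qquad q_{a'}(t_0,t_1)\ge q_a(t_0,t_1)+10^{-4}t_1^2\quad\text{for every other successor }a'.$$

*Then (5) has a unique solution $X^+$, continuous in $X$ for fixed $w$ and $a$. Its local coordinates at $w^+=(p+1;a,a_0,a_1,a_2)$ are $(d,t_0,t_1,t_2)$, where*

$$\text{(13)}\qquad |d+bt_0-c_at_1|\le\tfrac18t_0^{5/2}.$$

*If $0.5\le d/t_0\le0.96$, then $X^+$ is good for $w^+$.*

*Proof :* (a) This follows from $y>0$, lemma 2(c) and (4).

(b) Let $w$ be singular. By (7), $\partial f/\partial t_0=O(t_0^3)$ and $\partial g/\partial t_0=1+O(t_0^3)$. The condition $v_0=0$ thus gives $u=O(t_0^3)$, and

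$$v=(0,1,b,-c_{a_1})+O(t_0).$$

Let $w$ be regular. Then $u=(\partial f/\partial y)/(2y)=O(t_0^3)$, and (6) and (11) give

$$\frac{v}{\kappa t_1}=(0,1,b,-c_{a_1})-\frac{\nabla_t\, q_{a_0}(t_1,t_2)}{\kappa t_1}+O(t_0^{3/2}).$$

Since $t_2\le2t_1$, the middle term has norm at most $2.04\sqrt5/500<0.01$.

In both cases, after multiplication by a positive number, $v$ is within $0.02$ of $(0,1,b,-c_{a_1})$ in each component. Each $t_i$ can increase by at most $0.1$, and can decrease by an amount between $1.9$ and $2$. On this scale, $\Delta_3\ge0.48\times1.9>0.9$, while the other $\Delta_i$ are below $0.11$.

(c) Put $s=(t_0,t_1,t_2)$. By (b), the search (5) runs over a part of $\Lambda_w(s)$ which contains the arcs near all front sites.

Choose small fixed neighborhoods of the front and rear sites, in which $f$ is strictly concave in $\zeta$ for small $s$. By lemma 2(b) and compactness, $f$ is below a fixed negative number on the rest of $\Lambda_w(s)$ when $s$ is small.

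Each neighborhood contains exactly one maximizer $\zeta(s)$. By the implicit function theorem it is analytic, with $\zeta(0)=0$, and so it is $O(t_0)$. At that point $\partial(f-\psi)/\partial\zeta=O(t_0^3)$. Consequently $\zeta(s)$ differs from the maximizer of $\psi$ by $O(t_0^3)$, and the two maximal values differ by $O(t_0^4)$.

We have $|e|\le t_0^{5/2}$. By the table and (8), the maximal value near a rear site is at most

$$\text{(T.1)}\qquad -0.97(t_1^2+t_2^2)+O(t_0^{5/2}).$$

Near the front site with letter $a'$, it equals

$$\text{(T.2)}\qquad -q_{a'}(t_0,t_1)+O(t_0^{5/2}).$$

By (10),

$$q_{a'}(t_0,t_1)\le1.02\,(0.96)^2(t_1^2+t_2^2)<0.95(t_1^2+t_2^2).$$

For small $\delta$, therefore, (T.2) exceeds (T.1), and by (12) it is strictly largest for $a'=a$. This proves uniqueness and continuity.

The left side of (13) is $|E_0|$, computed at $X^+$ for the site $w^+$. If $a$ is regular, this residual is $\zeta(s)=O(t_0^3)$, and $y^+$ is near 1. If $a$ is singular, then $y^+=t_0^2+O(t_0^3)>0$, and by (9) the residual is $e/10+O(t_0^4)$. In both cases (13) follows.

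Finally, suppose $0.5\le d/t_0\le0.96$. Then $X^+$ satisfies (10). Its first residual is at most $t_0^{5/2}/8\le d^{5/2}$ in absolute value, and its second residual is $e$. Also $v_0=0$ at $X^+$, since this point is an interior maximum of the search and $y^+>0$. So (11) holds. ∎

We can now prove the main result. The schedule is stored in the ratio $t_0/t_1$ of the starting point, by the nested interval argument familiar from symbolic dynamics.

**Theorem 1 :** *There are a nondegenerate program with $N=5$, $m=1$ and polynomial $f,g$, a finite set $W_0$ of Kuhn-Tucker points, and a finite set $W_1$ of feasible points which are not Kuhn-Tucker points, with the following property. For every updating rule and every set $T$ of positive integers, there is an infinite sequence $\{X^k\}$ such that:*

*(a) for every schedule $U$ disjoint from $T$, it is the unique sequence generated from $X^0$ by steps (i)-(iv);*

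*(b) $\operatorname{dist}(X^k,W_1)=O(0.96^k)$ for $k\in T$, and $\operatorname{dist}(X^k,W_0)=O(0.96^k)$ for $k\notin T$.*

*Proof :* Take a regular letter $0$ and a singular letter $1$, each having both letters as successors. Put

$$b=1,\qquad \rho_0=0.9,\quad \rho_1=0.95,\qquad c_0=1.05,\quad c_1=1.45,$$

$$q_0(s,t)=1.02s^2+0.99t^2,\qquad q_1(s,t)=0.98s^2+1.01t^2 .$$

Lemma 2 provides the program. Let $W_0$ and $W_1$ be its sets of regular and singular sites. Given the updating rule, choose $\delta\le0.01$ as in lemma 3.

Write $\tau=t_0/t_1$ and define

$$J=[0.53,0.96],\qquad J_0=[0.53,0.70],\qquad J_1=[0.73,0.96].$$

Since $q_1(t_0,t_1)-q_0(t_0,t_1)=0.02(1-2\tau^2)t_1^2$, condition (12) holds for the letter $a$ whenever $\tau\in J_a$. By (13), the next ratio $\tau^+=d/t_0$ then satisfies

$$|\tau^+-(c_a/\tau-1)|<0.01 .$$

For both letters, $c_a/\tau-1$ is above $0.98$ at the left end of $J_a$ and below $0.52$ at the right end. Hence

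$$\text{(T.3)}\qquad \tau^+>0.96\ \text{ at the left end of }J_a,\qquad \tau^+<0.53\ \text{ at the right end}.$$

Let $\omega_k=1$ for $k\in T$ and $\omega_k=0$ for all other integers. Put $w_k=(k;\omega_k,\omega_{k-1},\omega_{k-2},\omega_{k-3})$. For $\lambda\in J$, define $X^0(\lambda)$ near $w_0$ by

$$t_1=\frac\delta4,\quad t_0=\lambda t_1,\quad t_2=\frac{t_0+t_1}{c_0},\quad t_3=\frac{t_1+t_2}{c_0},\quad y=\sqrt{G(x)}.$$

Both residuals vanish, and $\lambda\to c_0/(1+\lambda)$ maps $J$ into itself. So $X^0(\lambda)$ is good for $w_0$.

Run the method with the basis $y$. We construct nested compact intervals $I_k$ with three properties:

- for $\lambda\in I_k$ and $j\le k$, the iterate $X^j(\lambda)$ is good for $w_j$;
- these iterates are continuous on $I_k$;
- the ratio $\tau_k(\lambda)$ of $X^k(\lambda)$ maps $I_k$ onto $J_{\omega_{k+1}}$.

Take $I_0=J_{\omega_1}$. Given $I_k$, lemma 3(c) applies on it with $a=\omega_{k+1}$. Thus $X^{k+1}$ and $\tau_{k+1}$ are continuous on $I_k$, and by (T.3) the range of $\tau_{k+1}$ contains $J$. Some compact subinterval $I_{k+1}$ is therefore mapped exactly onto $J_{\omega_{k+2}}$. On that subinterval, $X^{k+1}$ is good for $w_{k+1}$.

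Choose $\lambda$ in the intersection of the $I_k$. Every $X^k$ is then good for $w_k$. The coordinate $t_0$ is multiplied by at most $0.96$ at each iteration, which gives (b).

If $k\in U$, then $k\notin T$, so $w_k$ is regular and the update returns the basis $y$. If $k\notin U$, this basis is admissible and is kept. Steps (iii) and (iv) involve no tie, which gives (a). ∎

The behavior announced in the introduction is obtained by taking for $T$ the complement of $U$. For periodic schedules, the starting point need not be finely tuned if the program may depend on the period.

**Theorem 2 :** *Let $M\ge2$ and $U=\{0,M,2M,\dots\}$. There is a nondegenerate program with $N=5$, $m=1$ and polynomial $f,g$ such that, for every updating rule, the following holds on a nonempty relatively open set of feasible starting points. The method does not stop, and no cluster point of $\{X^k\}_{k\notin U}$ is a Kuhn-Tucker point.*

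*Proof :* Take as letters the integers modulo $M$, with any distinct heights in $[0.9,1)$. The only successor of $a$ is $a+1$, and only $0$ is regular. Put $b=0$, $c_a=9/16$ and $q_a=s^2+t^2$. Condition (12) is vacuous. Choose $\delta$ as in lemma 3, with $25\delta^{3/2}<0.1$, and let $w_k=(k;k,k-1,k-2,k-3)$.

Consider the feasible points which satisfy the inequalities of (10) and (11) strictly for the regular site $w_0$, with $0.7<t_0/t_1<0.8$. They form a relatively open set. It is nonempty, since a geometric progression $t_i=\frac34t_{i+1}$ has zero residuals.

Start in this set, and suppose that $X^j$ is good for $w_j$ for all $j\le k$. Let $d_j$ be its coordinate $t_0$ and $\tau_j$ its ratio $t_0/t_1$. By (13),

$$\left|\tfrac43\tau_{j+1}\cdot\tfrac43\tau_j-1\right|\le\tfrac29d_j^{3/2}\qquad(j\le k).$$

Thus $\tau_{k+1}>0$. Since $d_j\le0.96^j\delta$,

$$\left|\log\tfrac43\tau_{k+1}\right|\le\left|\log\tfrac43\tau_0\right|+\sum_{j\le k}d_j^{3/2}<0.07+25\delta^{3/2}<0.17 .$$

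Hence $0.6<\tau_{k+1}<0.9$, and $X^{k+1}$ is good for $w_{k+1}$.

Updates occur only near regular sites, so the basis remains $y$ throughout this induction. The iterates with $k\notin U$ approach the singular sites, and lemma 2(d) completes the proof. ∎

## 6. SCHEDULES THAT ENSURE CONVERGENCE

Let $p_0=1$ and $0\le p_k\le1$. Suppose that $k$ is put in $U$ with probability $p_k$, independently of everything that has happened before, including the choice of $X^k$. Ties are broken by any measurable rule depending on the past. Fixed schedules are the case $p_k\in\{0,1\}$.

Say that a property is *guaranteed* if, for every nondegenerate program, updating rule and feasible starting point, the method almost surely either stops or generates a sequence with that property.

**Theorem 3 :** *(a) It is guaranteed that all cluster points are Kuhn-Tucker points if and only if $\liminf p_k>0$.*

*(b) It is guaranteed that some cluster point is a Kuhn-Tucker point if and only if $\sum p_k=\infty$.*

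*Proof :* (a) If $\liminf p_k=0$, choose an infinite set $T$ of positive integers with $\sum_{k\in T}p_k<1/2$. With probability above $1/2$, $U$ is disjoint from $T$. The sequence of theorem 1 is then generated, and it has a cluster point in $W_1$.

Conversely, suppose $p_k\ge p>0$ for $k\ge k_0$. We use a standard covering argument, found for instance in [6]. Let $V$ and $\gamma$ be as in lemma 1, with $V$ open, and let $D$ be the oscillation of $f$ on the feasible set. At most $D/\gamma$ updated iterations start in $V$. By independence,

$$p\sum_{k\ge k_0}\Pr(X^k\in V)\le\sum_{k\ge k_0}\Pr(X^k\in V,\ k\in U)\le D/\gamma .$$

So $V$ is almost surely visited finitely often. Countably many such sets cover the feasible points which are not Kuhn-Tucker points. Almost surely, none of those points is a cluster point.

(b) If $\sum p_k=\infty$, then $U$ is almost surely infinite by the Borel-Cantelli lemma. Lemma 1 and compactness give the conclusion. If $\sum p_k<\infty$, apply theorem 1 to a set $T=\{k\mid k\ge k_0\}$ with $\sum_{k\in T}p_k<1/2$. With probability above $1/2$, all cluster points lie in $W_1$. ∎

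The next statement shows that a counterexample to periodic updating must have both a nonlinear constraint and steps that do not tend to zero.

**Proposition :** *Consider a nondegenerate program, and suppose that $U$ meets every set of $M$ consecutive iterations. If $g$ is affine, or if $\|X^{k+1}-X^k\|\to0$, then all cluster points are Kuhn-Tucker points.*

*Proof :* Suppose $X^k\to\bar X$ along a subsequence, where $\bar X$ is not a Kuhn-Tucker point. It suffices to show that $X^{k+1}\to\bar X$ along a further subsequence. Repeating this $M-1$ times makes $\bar X$ a cluster point of $\{X^k\}_{k\in U}$, contrary to lemma 1.

Only the affine case needs an argument. Extract a subsequence on which the basis and $h$ are constant. The matrix $\partial g/\partial y$ is constant and nonsingular, so $(u^k,v^k)$ converges to some $(\bar u,\bar v)$. If the selected $\Delta_s$ tended to zero, all $\Delta_j$ would, and $\bar u$ would be a Kuhn-Tucker multiplier at $\bar X$. Hence $\bar v_s\ne0$.

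The feasible set of (5) is a segment issued from $X^k$ in a fixed direction. Near $\bar X$, the slope of $f$ along it is at least $|\bar v_s|/2$. Since the gains tend to zero, so do the lengths of these segments. ∎

## 7. CONCLUDING REMARKS

Smeers's theorem, with an update at every iteration, is not in question. Theorem 3 shows that it is the best possible statement for fixed schedules, up to finitely many omitted updates. His remark on updating every $M$ iterations holds for the updated subsequence, and in the two cases of the proposition. For the whole sequence it fails in general, for every $M\ge2$. Updating with probability $1/M$ restores it almost surely, with the same average frequency of updates.

Theorem 1 does not depend on the weights in (3). In its proof $c_a\ge1.05$, so the estimate in lemma 3(b) also makes $|v_3|$ the largest component. The original selection rule of GRGS, equation (13) of [7], therefore generates the same sequence.

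The objective in theorems 1 and 2 can be made linear at the price of one more variable and constraint. One maximizes $z$ subject to $z=f(X)$, with inactive bounds on $z$. Since $\nabla f=0$ at regular sites, $(y,z)$ is the only admissible basis there, and the iterates are unchanged.

The polynomial programs are special, in that all their sites have the same objective value, and their analysis uses the global solution of (5). For a search that stops at the first local maximum, section 3 proves failure only for continuously differentiable data and periods divisible by 4. The schedules that suffice for such searches are not determined here.
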